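# CONDITIONAL QUANTILE SEQUENTIAL ESTIMATION: A SHORT PROOF BY MONOTONE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labopin-Richard, Gamboa and Garivier estimate a conditional quantile of a stochastic code by a Robbins-Monro algorithm localized with nearest neighbours. Their main theorem is a non-asymptotic bound on the mean square error. We prove it by one induction, in which the error is tested against symmetric non-increasing weights. The argument needs no truncation and no deviation inequality, and its bound holds from the first step. It also improves the rate from $n^{-1/(1+d)+\eta}$ to $n^{-2/(2+d)+\eta}$. In addition, we give a short proof of almost sure convergence, with the exact range of parameters.

## 1. Introduction

A recursive estimator of the conditional quantiles of a computer code was introduced by Labopin-Richard, Gamboa and Garivier in [8], later revised as [9]. The purpose of this note is to simplify its analysis.

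### 1.1. Stochastic code

The code returns $Y=g(X,Z)\in\mathbb R$, where the input $X\in\mathbb R^d$ and the hidden seed $Z$ are independent. We observe independent copies $(X_i,Y_i)_{i\ge1}$ of $(X,Y)$. Fix a point $x$ in the support of $X$ and, as in [9], a level $\alpha\in[\frac12,1)$. Let $F$ be the distribution function of $g(x,Z)$. The target is
$$\theta^*=\inf\{t:F(t)\ge\alpha\}.$$

### 1.2. The algorithm

Put $R=\|X-x\|$ and $R_i=\|X_i-x\|$, and let $R_{(k,n)}$ be the $k$-th smallest of $R_1,\dots,R_n$. For $n\ge1$, set
$$r_n=R_{(k_n,n)},\qquad I_{n+1}=\mathbf 1_{R_{n+1}\le r_n},\qquad p_n=\frac{k_n}{n+1}.$$
The starting point $\theta_0$ is deterministic. There are no neighbours at time $0$, so $\theta_1=\theta_0$. Afterwards,
$$\theta_{n+1}=\theta_n-\gamma_{n+1}\left(\mathbf 1_{Y_{n+1}\le\theta_n}-\alpha\right)I_{n+1}.\tag{1}$$
Unless stated otherwise, $\gamma_n=n^{-\gamma}$ and $k_n=\lfloor n^\beta\rfloor$, with $0<\gamma\le1$ and $0<\beta<1$.

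Without the factor $I_{n+1}$, this is the algorithm of Robbins and Monro [12]. Blum [3] proved its almost sure convergence. Risk bounds for such algorithms usually come from expanding the squared error and iterating, as in Chung [4] or Moulines and Bach [11].

For (1), the expansion produces the term $\mathbb E[I_{n+1}(\theta_n-\theta^*)^2]$, whose two factors are dependent. The only earlier proof we know, that of [8, 9], truncates the conditional probability of an update and bounds its deviations. Its authors ask for a better argument, valid for smaller $n$. Our idea is to strengthen the induction hypothesis so that it absorbs the factor $I_{n+1}$.

We use two classical tools. One is the symmetry behind the independence of sequential ranks (see Barndorff-Nielsen [1]). The other is the correlation inequality of Harris [7], in the form given by Esary, Proschan and Walkup [6].

Section 2 states the results, Section 3 concludes, and Section 4 contains the proofs.

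## 2. Main results

### 2.1. Notations and assumptions

We write $e_n=\theta_n-\theta^*$, $a_n=\mathbb E[e_n^2]$ and $G(r)=\mathbb P(R\le r)$. The symbol $\mathbb E_n$ denotes expectation given $\mathcal F_n=\sigma(X_i,Y_i:i\le n)$.

**Assumption A1.** There is $M>0$ such that $|\mathbb P(Y\le t\mid R\le r)-F(t)|\le Mr$ for all $r>0$ and $t\in\mathbb R$.

**Assumption A2.** The input $X$ has a density, and there is $v>0$ such that
$$G(r)\ge vr^d\quad\text{for all $r$ in the support of $R$.}\tag{2}$$

**Assumption A3.** The values of $g$ lie in $[L,U]$, and $\theta_0\in[L-(1-\alpha),U+\alpha]$.

**Assumption A4.** The support of $g(x,Z)$ is an interval, on which $g(x,Z)$ has a density at least $C_g>0$.

**Remark 2.1.** These are the assumptions of [8] in the form its proofs use. There, the density of $X$ is bounded below on its support. This gives (2) at every interior point, and (2) is what equation (7) and Lemma 6.5 of [8] rely on. The conditions on $\theta_0$ and on the interval are used tacitly in its Lemmas 2.1 and 2.2. Section 4.6 shows that the theorem of [8] fails if any one of these three conditions is omitted.

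We put
$$\sqrt{C_1}=U-L+\alpha,\qquad C_3=(2/v)^{1/d},$$
and we fix any $C_2$ with
$$0<C_2\le\min\left(C_g,\frac{1-\alpha}{\sqrt{C_1}}\right).$$
In particular $C_2\le1$. This $C_1$ is the corrected value given in [9], and the values of $C_2$ in both [8] and [9] are allowed.

**Lemma 2.1.** *Under A3 and A4, $e_n^2\le C_1$ and $e_n(F(\theta_n)-\alpha)\ge C_2e_n^2$.*

*Proof.* An upward step starts below $U$ and has length at most $\alpha$. A downward step starts at or above $L$ and has length at most $1-\alpha$. So $\theta_n$ stays in $[L-(1-\alpha),U+\alpha]$. As $\theta^*\in[L,U]$, the first bound follows.

Since $F(\theta^*)=\alpha$, the product $e_n(F(\theta_n)-\alpha)$ is non-negative. If $\theta_n$ lies in the support of $g(x,Z)$, then $|F(\theta_n)-\alpha|\ge C_g|e_n|$. Otherwise $F(\theta_n)\in\{0,1\}$, and $|F(\theta_n)-\alpha|\ge1-\alpha\ge C_2|e_n|$. □

### 2.2. A.s. convergence

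**Theorem 2.1.** *Assume A1, that $X$ has a density, and that $F(t)>\alpha$ for all $t>\theta^*$. Then $\theta_n\to\theta^*$ a.s. for every starting point if and only if $\gamma\le\beta$.*

**Sketch of proof.** While $\theta_n$ stays above a level $t>\theta^*$, its increments are bounded by those obtained on replacing $\theta_n$ by $t$. These have a negative drift, so $\theta_n$ returns below $t$, and its later excursions shrink to zero. The details are in Section 4.2.

**Comments on parameters.** Theorem 2.1 of [8] treats $\frac12<\gamma<\beta<1$, and its proof also uses $F(t)>\alpha$ for $t>\theta^*$. It asserts that this range is necessary. That assertion was removed in [9], and the theorem above shows that it is false. For ordinary stochastic algorithms with bounded noise, it is known that $\gamma>\frac12$ is not needed: see Métivier and Priouret [10], Benaïm [2] and, for quantiles, Costa and Gadat [5].

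### 2.3. Non-asymptotic inequality

**Theorem 2.2.** *Assume A1–A4, and take any integers $1\le k_n\le n$ and any steps $\gamma_n\in(0,1]$. Let*
$$b_n=2\sqrt{C_1}\,MC_3\,\gamma_{n+1}p_n^{1+1/d}+\alpha\gamma_{n+1}^2p_n.$$
*Then $a_n\le u_n$ for all $n\ge1$, where $u_1=a_0$ and*
$$u_{n+1}=\min\left\{C_1,\ (1-2C_2\gamma_{n+1}p_n)u_n+b_n\right\}.\tag{3}$$

**Sketch of proof.** We show that $\mathbb E[we_n^2]\le u_n\mathbb E[w]$ for every symmetric non-increasing function $w\ge0$ of $R_1,\dots,R_n$. Once $R_{n+1}$ is fixed, the random contraction factor of the next step is itself such a function. It can therefore be moved into the weight, and symmetry then replaces $I_{n+1}$ by $p_n$. The details are in Section 4.3.

The main theorem is indexed differently in [8] and in [9]. Both versions follow from (3).

**Corollary 2.1.** *Assume A1–A4, $0<\gamma\le\beta<1$ and $1-\beta<\epsilon<1$. Put $\kappa_n=\sum_{i=1}^ni^{-\gamma-\epsilon}$ and $N_0=\lceil2^{1/(\epsilon-(1-\beta))}\rceil$.*

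*(i) For $n\ge N_0$,*
$$a_n\le C_1e^{-2C_2(\kappa_n-\kappa_{N_0})}+\sum_{k=N_0+1}^ne^{-2C_2(\kappa_n-\kappa_k)}\,b_{k-1}.$$
*This also holds for $k_n=\lfloor(n+1)^\beta\rfloor$, which is the convention of [9].*

*(ii) There is a constant $C_3'$, depending only on $d$, $v$, $U-L$ and $\min(M,1)$, such that for all $n\ge1$,*
$$a_n\le\sum_{k=1}^n\exp\left(-2C_2\sum_{i=k}^ni^{-\gamma-\epsilon}\right)B_k,$$
*where*
$$B_k=C_1e^{-3k^{1-\epsilon}/8}+2\sqrt{C_1}\,MC_3'\,\gamma_{k+1}p_k^{1+1/d}+\gamma_{k+1}^2p_k.$$

Part (i) is Theorem 2.2 of [9], with all its remainders $C_1e^{-3k^{1-\epsilon}/8}$ deleted. Part (ii) is Theorem 2.2 of [8], where $B_k$ is called $\beta_k$. It dispenses with the two additional terms $C_1e^{-3n^{1-\epsilon}/8}+a_0e^{-2C_2\kappa_n}$ and with the restriction $n\ge N_0$.

The proof in [8] justifies its recursion only after $N_0$, and [9] accordingly starts the sums there. We include (ii) so that the original display is covered too. That statement asks only for the existence of a constant, and we have not tried to make $C_3'$ small.

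**Corollary 2.2.** *Under A1–A4, if $0<\gamma<\beta<1$, then*
$$a_n=O\left(n^{-\gamma}+n^{-2(1-\beta)/d}\right).$$
*In particular, for small $\eta>0$, the choice $\gamma=\frac2{2+d}$, $\beta=\gamma+\frac{d\eta}2$ gives $a_n=O(n^{-2/(2+d)+\eta})$.*

**Comparison with other results.** The proof in [8] uses the Beta law of $G(r_n)$, binomial deviation bounds, a tail integral for the radius and a truncated risk. None of these appears here. Corollary 2.2 implies the orders of convergence in Corollaries 2.1–2.3 of [8], the best of which is $n^{-1/(1+d)+\eta}$.

## 3. Conclusion and perspectives

The risk of (1) obeys the kind of recursion one would get if each update were decided by an independent coin with success probability $p_n$. The parameter $\epsilon$ and the rank $N_0$ are therefore unnecessary, as the simulations in [8] suggested. The induction uses little about quantiles beyond Lemma 2.1, so it may be useful for other stochastic algorithms localized by nearest neighbours.

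## 4. Annexes: technical lemmas and proofs

### 4.1. Technical lemmas

We recall **Harris' inequality** [6, 7]. *If $T$ has independent real coordinates, $f$ is non-decreasing in each coordinate, $h$ is non-increasing in each coordinate, and $f(T)$, $h(T)$ are bounded, then*
$$\mathbb E[f(T)h(T)]\le\mathbb E[f(T)]\,\mathbb E[h(T)].$$
For one coordinate, take the expectation of $(f(T)-f(T'))(h(T)-h(T'))\le0$, where $T'$ is an independent copy of $T$. The general case follows by integrating the coordinates one at a time.

Since $X$ has a density, $R$ has no atom and the $R_i$ are a.s. distinct. Thus $I_{n+1}=1$ means that $R_{n+1}$ is among the $k_n$ smallest of $R_1,\dots,R_{n+1}$. On this event, $r_n$ equals
$$s_n:=R_{(k_n+1,n+1)}.$$

**Lemma 4.1.** *If $S$ is a bounded function of $(R_i)_{i\ge1}$, symmetric in $R_1,\dots,R_{n+1}$, then $\mathbb E[SI_{n+1}]=p_n\mathbb E[S]$. Moreover, under A2, $\mathbb E[s_n]\le C_3p_n^{1/d}$.*

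*Proof.* For $i\le n+1$, let $A_i$ be the event that $R_i$ is among the $k_n$ smallest of $R_1,\dots,R_{n+1}$. The $n+1$ numbers $\mathbb E[S\mathbf 1_{A_i}]$ are equal, and their sum is $k_n\mathbb E[S]$. This proves the identity. By (2) and the same count,
$$v\,\mathbb E[s_n^d]\le\mathbb E[G(s_n)]=\mathbb P(R_{n+2}\le s_n)=\frac{k_n+1}{n+2}\le2p_n.$$
Jensen's inequality concludes. □

**Lemma 4.2.** *Assume A1. If $\varphi\ge0$ is bounded, non-increasing and zero on $(r,\infty)$, then for all $t$,*
$$\left|\mathbb E\left[\varphi(R)(\mathbf 1_{Y\le t}-F(t))\right]\right|\le Mr\,\mathbb E[\varphi(R)].$$

*Proof.* Write $\varphi(R)=\int_0^\infty\mathbf 1_{\varphi(R)>z}\,dz$. Up to a null set, each event $\{\varphi(R)>z\}$ is $\{R\le r'\}$ for some $r'\le r$. Apply A1 and integrate in $z$. □

### 4.2. Proof of Theorem 2.1: a.s. convergence

The proof combines an excursion argument in the spirit of [3] with an exponential supermartingale, as in [2].

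Suppose $\gamma\le\beta$. Every ball centred at $x$ has positive probability, and $k_n/n\to0$. The law of large numbers therefore gives $r_n\to0$ a.s.

The indicators $I_{n+2},I_{n+3},\dots$ are symmetric in $R_1,\dots,R_{n+1}$. Repeated use of Lemma 4.1 gives
$$\mathbb E\prod_{j=2}^n(1-\gamma_jI_j)=\prod_{j=2}^n(1-\gamma_jp_{j-1}).$$
This tends to $0$, because $\gamma_jp_{j-1}\sim j^{\beta-\gamma-1}$. Hence $\sum_j\gamma_jI_j=\infty$ a.s.

Fix $t>\theta^*$ and put $h=(F(t)-\alpha)/3>0$. Define
$$I_j'=I_j\mathbf 1_{Mr_{j-1}\le h},\qquad\xi_j=(\alpha+h-\mathbf 1_{Y_j\le t})I_j',\qquad D_m=\sup_{n\ge m}\sum_{j=m+1}^n\gamma_j\xi_j.$$
We have $|\xi_j|\le I_j'$, and A1 gives $\mathbb E_{j-1}[\xi_j]\le-h\,\mathbb E_{j-1}[I_j']$. Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that $\mathbb E_{j-1}[e^{y\xi_j}]\le1$ for $0\le y\le h$.

So $\exp\big(h\gamma_m^{-1}\sum_{j=m+1}^n\gamma_j\xi_j\big)$, $n\ge m$, is a positive supermartingale. The maximal inequality gives $\mathbb P(D_m>\eta)\le e^{-h\eta m^\gamma}$ for every $\eta>0$. By the Borel-Cantelli lemma, $D_m\to0$ a.s.

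Almost surely, $I_j'=I_j$ for all large $j$. So, for large $m$, whenever $\theta_m,\dots,\theta_{n-1}\ge t$,
$$\theta_n\le\theta_m+D_m-h\sum_{j=m+1}^n\gamma_jI_j.\tag{4}$$
The series diverges, so $\theta_j<t$ infinitely often. For large $n$, let $m-1$ be the last such index before $n$. Then (4) gives $\theta_n\le t+\gamma_m+D_m$. As $m\to\infty$ with $n$, we get $\limsup\theta_n\le t$.

For $t<\theta^*$, apply the same argument to $-\theta_n$, with $h=(\alpha-F(t))/3$ and $\xi_j=(\mathbf 1_{Y_j\le t}-\alpha+h)I_j'$. It gives $\liminf\theta_n\ge t$. Letting $t$ run over the rationals proves that $\theta_n\to\theta^*$ a.s.

Conversely, if $\theta_n\to\theta^*$ a.s., then
$$|\theta_0-\theta^*|\le\mathbb E\sum_{n\ge1}|\theta_{n+1}-\theta_n|\le\sum_{n\ge1}\gamma_{n+1}p_n.$$
For $\gamma>\beta$ the last sum is finite, so this fails for distant starting points. □

### 4.3. Proof of Theorem 2.2: non-asymptotic inequality

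Call a *weight of order $n$* any bounded Borel function $w\ge0$ of $(R_1,\dots,R_n)$ that is symmetric and non-increasing in each variable. We prove by induction that
$$\mathbb E[we_n^2]\le u_n\,\mathbb E[w]\quad\text{for every weight $w$ of order $n$.}\tag{5}$$
The theorem is the case $w=1$. For $n=1$, (5) holds because $e_1^2=u_1$.

Assume (5) at rank $n$, and let $w$ be a weight of order $n+1$. Write $\delta=\gamma_{n+1}$ and $I=I_{n+1}$. Squaring (1) and using Lemma 2.1, we get
$$e_{n+1}^2\le(1-2C_2\delta I)\,e_n^2+2\delta Ie_n\left(F(\theta_n)-\mathbf 1_{Y_{n+1}\le\theta_n}\right)+\alpha^2\delta^2I.\tag{6}$$
We multiply by $w$ and bound the expectations of the three terms.

*First term: fix the new observation.* Bound $1-2C_2\delta I$ by $(1-C_2\delta I)^2$. For a fixed value of $R_{n+1}$, the indicator $I=\mathbf 1_{R_{n+1}\le r_n}$ is symmetric and non-decreasing in $R_1,\dots,R_n$. As $C_2\delta\le1$, the product $w(1-C_2\delta I)^2$ is then a weight of order $n$. Since $R_{n+1}$ is independent of $\mathcal F_n$, we may apply (5) and integrate over $R_{n+1}$. With Lemma 4.1, this gives
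$$
\begin{aligned}
\mathbb E\left[w(1-C_2\delta I)^2e_n^2\right]&\le u_n\,\mathbb E\left[w(1-C_2\delta I)^2\right]\\
&=u_n\left(1-2C_2\delta p_n+C_2^2\delta^2p_n\right)\mathbb E[w].
\end{aligned}
$$

*Second term: fix the past.* Given $\mathcal F_n$, the product $wI$ is a non-increasing function of $R_{n+1}$ that vanishes beyond $r_n$. Lemma 4.2 with $t=\theta_n$, together with $Ir_n=Is_n$, gives
$$\mathbb E\left[wIe_n\left(F(\theta_n)-\mathbf 1_{Y_{n+1}\le\theta_n}\right)\right]\le M\,\mathbb E\left[wI|e_n|s_n\right].\tag{7}$$
Here $|e_n|\le\sqrt{C_1}$. The variable $s_n$ is symmetric and non-decreasing in $R_1,\dots,R_{n+1}$, and it is bounded because of (2). By Lemma 4.1 and Harris' inequality,
$$\mathbb E[wIs_n]=p_n\mathbb E[ws_n]\le p_n\mathbb E[s_n]\,\mathbb E[w]\le C_3p_n^{1+1/d}\,\mathbb E[w].$$

*Third term.* By Lemma 4.1, it contributes $\alpha^2\delta^2p_n\mathbb E[w]$.

Since $u_n\le C_1$, we have $C_2^2u_n+\alpha^2\le(1-\alpha)^2+\alpha^2\le\alpha$. The three bounds therefore add up to
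$$\mathbb E[we_{n+1}^2]\le\big((1-2C_2\delta p_n)u_n+b_n\big)\,\mathbb E[w].$$
As also $e_{n+1}^2\le C_1$, this proves (5) at rank $n+1$. □

### 4.4. Proof of Corollary 2.1: unrolling the recursion

Only the deterministic recursion (3) is used, together with $0\le u_n\le C_1$.

**(i)** For $n\ge N_0$ we have $k_n\ge2$. Hence $(n+1)^\beta\le n^\beta+1\le k_n+2\le2k_n$, and
$$p_n\ge\tfrac12(n+1)^{\beta-1}\ge(n+1)^{-\epsilon}.$$
Thus $u_{n+1}\le e^{-2C_2(\kappa_{n+1}-\kappa_n)}u_n+b_n$. Iterate from $u_{N_0}\le C_1$. We used only $k_n\ge\lfloor n^\beta\rfloor$, so both conventions are covered.

**(ii)** We must absorb a shift of index and the rounding in $k_n$. Put $\tau=2C_2$ and $\mu_j=j^{-\gamma-\epsilon}$, and note that $\tau\le4(1-\alpha)\le2$. All requirements on $C_3'$ below depend only on $d$, $v$, $U-L$ and $\min(M,1)$.

*The shift.* Since $p_j\ge j^{\beta-1}/4$, both $\mu_j$ and $1/j$ are at most $4p_j$. For $j\ge2$ we have $b_{j-1}\le(1+1/j)^3b_j$, so
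$$e^{\tau\mu_j}b_{j-1}\le e^{20p_j}b_j\le(1+e^{20}p_j)b_j\le\alpha B_j.$$
The last inequality holds for large $C_3'$, because $\gamma_{j+1}^2p_j^2\le\gamma_{j+1}p_j^{1+1/d}$.

*The rounding.* From $k_{j-1}\ge j^\beta-2$ we get $\gamma_jp_{j-1}\ge\mu_j-2j^{-1-\gamma}$. So (3) yields
$$e^{\tau\mu_j}u_j\le\left(1+60(1-\alpha)j^{-1-\gamma}\right)u_{j-1}+\alpha B_j.$$
Let $J=\{j\ge1:B_j<120\,C_1j^{-1-\gamma}\}$. Using $u_{j-1}\le C_1$ when $j\notin J$, we obtain for all $j\ge2$
$$e^{\tau\mu_j}u_j\le\left(1+60(1-\alpha)j^{-1-\gamma}\mathbf 1_{j\in J}\right)u_{j-1}+\tfrac{1+\alpha}2B_j.\tag{8}$$

We claim that, for large $C_3'$, we have $1\notin J$ and $\sum_{j\in J}j^{-1-\gamma}\le\frac1{120}$. Suppose $J$ is not empty, and let $m=\min J$. Each term of $B_j$ gives one constraint.

- The middle term gives $(m+1)^3\ge MC_3'/(60\sqrt{C_1})$. So $m$ is as large as we wish.
- The first term gives $m^\beta\ge\frac83\log(m/120)\ge\log m$ for large $m$. So $\beta m^\beta\ge\log(m^\beta)\ge\log\log m$.
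- The last term is at least $j^{\beta-1-2\gamma}/16$. So $j^{\beta-\gamma}\le1920\,C_1$ for all $j\in J$.

The claim follows, since
$$\sum_{j\in J}j^{-1-\gamma}\le1920\,C_1\sum_{j\ge m}j^{-1-\beta}\le1920\,C_1\left(\frac1m+\frac1{\log\log m}\right).$$

The product over $j$ of the factors of $u_{j-1}$ in (8) is therefore at most $e^{(1-\alpha)/2}\le\frac2{1+\alpha}$. Iterating (8) gives
$$e^{\tau\kappa_n}u_n\le\frac{2e^\tau}{1+\alpha}u_1+\sum_{j=2}^ne^{\tau\kappa_{j-1}}B_j.$$
The first term on the right is at most $10\,C_1\le B_1$, as $1\notin J$. This is (ii). □

### 4.5. Proof of Corollary 2.2: rate of convergence

In (7), use $2M|e_n|s_n\le C_2e_n^2+M^2s_n^2/C_2$. Then (6) gives
$$\mathbb E[we_{n+1}^2]\le\mathbb E\left[w(1-C_2\delta I)e_n^2\right]+\mathbb E\left[wI\left(\delta M^2s_n^2/C_2+\delta^2\right)\right].$$
Run the induction of Section 4.3 with the weight $w(1-C_2\delta I)$, applying Harris' inequality to $s_n^2$. It shows that $a_n\le u_n'$, where $u_1'=a_0$ and
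$$u_{n+1}'=(1-\lambda_n)u_n'+\lambda_n\left(\frac{M^2\,\mathbb E[s_n^2]}{C_2^2}+\frac{\gamma_{n+1}}{C_2}\right),\qquad\lambda_n=C_2\gamma_{n+1}p_n\le1.$$

The number $\mathbb E[G(R_{(k,n)})^2]$ is the probability that $R_{n+1}$ and $R_{n+2}$ are both among the $k+1$ smallest of $R_1,\dots,R_{n+2}$. Hence
$$\mathbb E\left[G(R_{(k,n)})^2\right]=\frac{k(k+1)}{(n+1)(n+2)}.\tag{9}$$
With (2) and Jensen's inequality, this gives $\mathbb E[s_n^2]\le(6p_n^2/v^2)^{1/d}$. So, with $q=\min(\gamma,2(1-\beta)/d)$, there is $A$ such that
$$u_{n+1}'\le(1-\lambda_n)u_n'+\lambda_nAn^{-q}.$$

Since $\beta>\gamma$, there is $N$ such that $\lambda_n\ge2q/n$ for $n\ge N$. Enlarge $A$ so that $u_N'\le2AN^{-q}$. The bound $u_n'\le2An^{-q}$ then propagates:
$$u_{n+1}'\le2An^{-q}(1-\lambda_n/2)\le2An^{-q}(1-q/n)\le2A(n+1)^{-q}.\qquad\square$$

### 4.6. The conditions of Remark 2.1 cannot be omitted

*Starting point.* For fixed $n$, $a_n/a_0\to1$ as $|\theta_0|\to\infty$. In the bound of [8], the coefficient of $a_0$ is smaller than $1$.

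*Interval support.* Take $\alpha=\frac12$ and $\theta_0=\frac32$, with $Y$ independent of $X$ and uniform on $[0,1]\cup[2,3]$. Then $\theta^*=1$, while the law of $\theta_n$ is symmetric about $\frac32$. So $a_n\ge\frac14$, and $\theta_n$ does not converge a.s. to $\theta^*$. This also shows that the condition on $F$ in Theorem 2.1 cannot be omitted.

*Inequality (2).* Let $X=(T,T')$ be uniform on $\{(t,t'):0\le t\le1,\ 0\le t'\le t^{19}\}$, and let $Y=T+Z$ with $Z$ uniform on $[0,1]$. Take $x=0$, $\alpha=\beta=\theta_0=\frac12$ and $\gamma=\frac14$. The bound of [8] with $\epsilon=0.55$ would give $a_n=O(n^{-1/5})$.

Since $\mathbb P(T\le t)=t^{20}$, we have $\mathbb E[I_{n+1}T_{n+1}]\ge(p_n/2)^{21/20}$. By (9) and the Cauchy-Schwarz inequality, $\mathbb E[I_{n+1}|e_n|]\le p_n\sqrt{2a_n}$. Hence, for some $c>0$ and all large $n$,
$$\mathbb E[\theta_{n+1}-\theta_n]\ge\gamma_{n+1}\mathbb E\left[I_{n+1}\left(\tfrac12T_{n+1}-|e_n|\right)\right]\ge c\,n^{-31/40}.$$
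This contradicts the boundedness of $\theta_n$.
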